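# Derivatives Cost No Width: Universal Approximation in $W^{k,\infty}$ When the Output Dimension Is at Least the Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum width of a universal deep network depends on the norm that measures the error. The $L^p$, $W^{1,p}$ and $L^\infty$ norms are known to give different widths, but it has been open whether the $L^\infty$ and $W^{1,\infty}$ norms do. We settle this question whenever the output dimension $m$ is at least the input dimension $n$. For monotone activation functions such as tanh, softplus and smooth leaky ReLUs, every width that suffices to approximate all functions uniformly also suffices to approximate them uniformly with any number of derivatives. All $W^{k,\infty}$ norms, and all $W^{k,p}$ norms with $kp>n$, therefore share one minimum width. The corresponding statement for a single target function is false. Our proof constructs targets that force the universal width into the range where such counterexamples disappear. For $m>n$ we also identify the common width with a Borsuk–Ulam index.

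## 1 Introduction

Physics-informed networks (Raissi et al., 2019) and Sobolev training (Czarnecki et al., 2017) ask a network to match derivatives of a target, often of order two or more. It is natural to ask what this requirement costs in architecture. For networks of unrestricted depth, the basic cost is the *minimum width* at which universal approximation holds.

For the $L^p$ norm, this width is $\max\{n,m,2\}$ for many activation functions (Cai, 2023; Kim et al., 2024). For the uniform norm it is unknown in most dimensions. Hwang (2025a; 2025b) expressed the $L^\infty$ and $W^{1,\infty}$ widths through projections of embeddings and computed them in special dimensions. Chu & Weinkove (2026) obtained uniform lower bounds from immersions of projective spaces for $n\in\{2,3,4,7,8\}$. They note that the known $W^{1,\infty}$ arguments rely on $C^1$ stability and do not directly give uniform bounds.

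Our starting point is Anonymous (2026), which separates the $W^{1,p}$ width from both the $L^p$ width and the $W^{1,\infty}$ width. Thus, for integral norms, one derivative can cost extra neurons. That paper points out that the comparison of $L^\infty$ with $W^{1,\infty}$ is undecided, and it closes by asking about higher derivatives. We address both questions.

**Table 1.** Minimum width for maps $[0,1]^n\to\mathbb R^m$. Here $w^\infty_{\min}$ is the width for the uniform norm.

| Norm | Reference | Dimensions | Minimum width |
|---|---|---|---|
| $L^p$ | Cai; Kim et al. | arbitrary | $=\max\{n,m,2\}$ |
| $L^\infty$ | Chu & Weinkove | $n\in\{2,3,4,7,8\}$ | $\ge n+\min\{n,m\}$ |
| $W^{1,p}$, $p>n$ | Anonymous | $m=2n-1$, $n\ge3$ | $=2n+\mathbf 1_{n\text{ odd}}$ |
| $W^{1,\infty}$ | Hwang (2025b) | arbitrary | $\le\min\{n+m,\max\{2n+1,m\}\}$ |
| $W^{k,\infty}$, all $k$ | **Theorem 3.1** | $m\ge n$ | $=w^\infty_{\min}$ |
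| | **Theorem 3.2** | $n<m\le 2n$, $(n,m)\ne(2,3)$ | $=m+\gamma(2n-m,m-n)$ |
| | **Theorem 3.2** | $(2,3)$ | $=5$ |
| | **Theorem 3.4** | $m<n$ | $\le\max\{w^\infty_{\min},\lceil 3(n+1)/2\rceil\}$ |

### 1.1 Summary of results

**Theorem 3.1** (Informal)**.** If $m\ge n$, the minimum width for the $W^{k,\infty}$ norm does not depend on $k\ge0$.

One cannot prove this by improving approximations one target at a time. Akhmetiev & Melikhov (2017) refuted the *Prem Conjecture* by constructing self-transverse immersions $S^n\to\mathbb R^{2n-7}$ that are uniform limits of projected embeddings in $\mathbb R^{2n-4}$ but do not lift to such embeddings. For $m\ge n$, and under restrictions on singularities, they also showed that this cannot happen in ambient dimensions $\ell$ with
$$2\ell\ge 2n+m+3. \tag{1.1}$$

Our main step shows that the *universal* uniform width satisfies (1.1), apart from a few cases with $2n-m\le4$, which we treat directly. The mod 2 obstructions of earlier work can vanish just below this threshold. We replace them by higher torsion and a secondary obstruction.

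**Theorem 3.2** (Informal)**.** If $n<m\le2n$ and $(n,m)\neq(2,3)$, the common width is $m$ plus the largest Borsuk–Ulam index in an explicit class of $(2n-m)$-manifolds.

This shows that the parity dependence found by Hwang (2025b) and Anonymous (2026) is the first case of a periodicity governed by vector fields on spheres (Corollary 3.3). For $m<n$ we obtain only a partial result (Theorem 3.4).

## 2 Problem setup

### 2.1 Notation

We write $I=[0,1]^n$ and
$$d=2n-m,\qquad q=m-n.$$
Smooth maps on $I$ are restrictions of smooth maps on $\mathbb R^n$, and an embedding of $I$ is a smooth injective immersion.

The letter $\tau$ always denotes a free involution. A vector-valued map $\phi$ is *odd* if $\phi\circ\tau=-\phi$. If $\tau$ acts on $Z$, then $\lambda$ is the associated line bundle on $Z/\tau$, and $w=w_1(\lambda)$.

For $q\ge0$, let $\mathcal Z(d,q)$ be the class of compact smooth $d$-manifolds $Z$, possibly with boundary, carrying a smooth free involution such that $T(Z/\tau)\oplus q\lambda$ is stably trivial.

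### 2.2 Networks and minimum width

A network alternates affine maps with coordinatewise activations drawn from a set $\Sigma$. Its width is the largest hidden dimension, and its depth is arbitrary. For $0\le k\le\infty$, let $w^{k,\infty}_{\min}(n,m;\Sigma)$ be the least width at which networks are dense in $C^k(I;\mathbb R^m)$. For finite $k$, the topology is that of the $W^{k,\infty}$ norm. We put $w^\infty_{\min}=w^{0,\infty}_{\min}$, and define $w^{k,p}_{\min}$ by density in $W^{k,p}(I;\mathbb R^m)$.

### 2.3 Activation functions

**Definition 2.1.** A set $\Sigma\subset C^k(\mathbb R)$ is *$k$-admissible* if its members are non-decreasing and one of them is smooth and non-affine on some open interval.

The sets consisting of tanh, the sigmoid or softplus are $\infty$-admissible. Every leaky-ReLU-like example listed in Anonymous (2026) is $1$-admissible.

### 2.4 Reduction to a geometric problem

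A *projected embedding of width $\ell$* consists of the first $m$ coordinates of an embedding $I\to\mathbb R^\ell$. Let $\Omega_k(n,m)$ be the least $\ell\ge\max\{n,m\}$ for which these maps are dense in $C^k(I;\mathbb R^m)$. Graphs and general position give
$$\Omega_0\le\Omega_1\le\dots\le\Omega_\infty\le\min\{n+m,\max\{2n+1,m\}\}. \tag{2.1}$$

**Proposition 2.2.** *If $\Sigma$ is $k$-admissible, then $w^{k,\infty}_{\min}(n,m;\Sigma)=\Omega_k(n,m)$.*

This adapts the reduction of Hwang (2025a; 2025b) and is proved in Appendix E.

## 3 Main results

### 3.1 The case of $m\ge n$

**Theorem 3.1.** *Let $m\ge n\ge1$. Then $\Omega_0(n,m)=\Omega_\infty(n,m)$. Hence, for every $0\le k\le\infty$ and every $k$-admissible $\Sigma$,*
$$w^{k,\infty}_{\min}(n,m;\Sigma)=w^{\infty}_{\min}(n,m;\Sigma).$$

We record two consequences.

- If $k$ is finite and $kp>n$, the inclusions $C^k\subset W^{k,p}\subset C^0$ are continuous and dense. Thus $w^{k,p}_{\min}=w^\infty_{\min}$ as well.
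- At width $\Omega_0$, the proof gives exact representations. Every smooth target becomes a projected embedding after adding an arbitrarily small polynomial map of degree at most two.

### 3.2 The value of the width for $n<m\le2n$

Let $\gamma(d,q)$ be the least $r$ such that every $Z\in\mathcal Z(d,q)$ admits an odd map to $S^{r-1}$.

**Theorem 3.2.** *Let $n<m\le2n$ and $0\le k\le\infty$. If $(n,m)\ne(2,3)$, then*
$$\Omega_k(n,m)=m+\gamma(2n-m,\,m-n).$$
*In the remaining case, $\Omega_k(2,3)=5$.*

The last assertion corrects the value $4$ for the uniform width, which is stated in Hwang (2025a) and quoted in Table 1 of Anonymous (2026).

**Corollary 3.3.** *Let $n<m<2n$ and $(n,m)\ne(2,3)$. For fixed $d=2n-m$, the number $\Omega_k(n,m)-2n$ is periodic in $n$. Moreover, $\Omega_k(n,m)=2n+1$ if and only if $S^n$ carries $d$ pointwise linearly independent vector fields.*

### 3.3 Extension to $m<n$

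**Theorem 3.4.** *If $m<n$, then $\Omega_\infty(n,m)\le\max\{\Omega_0(n,m),\lceil3(n+1)/2\rceil\}$.*

A separation between the uniform norm and a $W^{k,\infty}$ norm therefore requires both $m<n$ and $\Omega_0<\min\{n+m,3(n+1)/2\}$.

## 4 Proof sketches

We state the six lemmas behind the results. They are proved in Appendices A–C and combined in Appendix D.

For smooth $f:\mathbb R^n\to\mathbb R^m$, consider the set of transverse double pairs
$$\Delta_f=\{(x,y):x\ne y,\ f(x)=f(y),\ \operatorname{im}Df_x+\operatorname{im}Df_y=\mathbb R^m\}.$$
It is a $d$-manifold with involution $\tau(x,y)=(y,x)$, and $T(\Delta_f/\tau)\oplus m\lambda\cong \mathbb R^n\oplus n\lambda$. Each compact invariant subset of $\Delta_f$ lies in a compact invariant $d$-dimensional submanifold. When $m\ge n$, this submanifold belongs to $\mathcal Z(d,q)$.

### 4.1 Two ways to separate double points

We call a space $Z$ with free involution *$r$-separable* if it admits an odd map to $S^{r-1}$. We call it *stably $r$-separable* if, for some $N$, there is a continuous map
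$$\Psi:Z\times D^N\to\mathbb R^{N+r}\setminus\{0\},\qquad \Psi(\tau z,-v)=-\Psi(z,v),\qquad \Psi(z,v)=(v,0)\ \text{ for }|v|=1.$$
The first property implies the second, and both pull back along equivariant maps. Uniform approximation yields the weaker property, while approximation of derivatives calls for the stronger one.

**Lemma 4.1.** *If $m+r\ge\Omega_0(n,m)$, then for every smooth $f$, every compact invariant subset of $\Delta_f$ is stably $r$-separable.*

**Lemma 4.2.** *Let $2(m+r)\ge3(n+1)$. Suppose that for every smooth $f$, every compact invariant subset of $\Delta_f$ is $r$-separable. Then $\Omega_\infty(n,m)\le m+r$.*

**Lemma 4.3.** *A stably $r$-separable compact $d$-manifold $Z$ is $r$-separable in each of the following cases:*

1. *$d\le\max\{r,2r-3\}$;*
2. *$d=4$, $r=3$, and $Z\in\mathcal Z(4,q)$ with $q\equiv2\pmod 4$.*

This framework, including Lemmas 4.1 and 4.3(1), is that of Akhmetiev & Melikhov (2017), who attribute the desuspension to Conner and Floyd. Lemma 4.2 is a version of a theorem of Melikhov (2017) without restrictions on singularities. We prove it by the removal of singularities of Gromov & Eliashberg (1971); see also Szűcs (1982).

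### 4.2 Forcing the stable range

The inequality $d\le2r-3$ is (1.1) with $\ell=m+r$. The next two lemmas, which are the main new ingredients, show that universality forces it.

**Lemma 4.4** (Realization)**.** *Let $n\le m<2n$ and $Z\in\mathcal Z(d,q)$. If $q=0$, assume that $Z$ has no closed component. Then there are a smooth $f:\mathbb R^n\to\mathbb R^m$ and an equivariant map $Z\to\Delta_f$.*

Akhmetiev & Melikhov (2017, Theorem 2.10), following Koschorke, realize double point manifolds when $2m\ge3(n+1)$. For $m$ near $n$ there is no room to embed $Z$ in the input space. We let it overlap itself, and use the fact that the resulting constraints on $f$ form a forest.

**Lemma 4.5** (Obstruction above the middle dimension)**.** *Let $d\ge3$ and $q\ge0$, and exclude the case $d=4$, $q\equiv2\pmod4$. Then some $Z\in\mathcal Z(d,q)$ without closed components is not stably $(\lfloor d/2\rfloor+1)$-separable.*

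We start from a mod 2 class that would obstruct separation but need not be represented by a manifold. Enlarging the coefficients from $\mathbb Z/2$ to $\mathbb Q/\mathbb Z$, and then by one further homotopy group, makes it representable without making it vanish.

One small case is governed by triple points instead.

**Lemma 4.6.** $\Omega_0(2,3)\ge5$.

Related obstructions for closed surfaces are due to Giller (1982) and Akhmetiev et al. (2002). We give a direct count modulo three.

## 5 Conclusion

When $m\ge n$, one minimum width serves the uniform norm and every $W^{k,\infty}$ norm. The hardest targets for uniform approximation already demand enough width to match all derivatives of all targets. The question remains open for $m<n$ when the uniform width is below $\min\{n+m,3(n+1)/2\}$. Triple coincidences then obstruct our proof of Lemma 4.2.

## References

J. F. Adams. Vector fields on spheres. *Ann. of Math.* 75, 1962.

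P. M. Akhmetiev and S. A. Melikhov. Projected and near-projected embeddings. arXiv:1711.03520, 2017.

P. M. Akhmetiev, D. Repovš, and A. B. Skopenkov. Obstructions to approximating maps of $n$-manifolds into $\mathbb R^{2n}$ by embeddings. *Topology Appl.* 123, 2002.

Anonymous. Minimum width for universal approximation in $W^{1,p}$ spaces. Under review for ICLR 2027, 2026.

M. F. Atiyah. Thom complexes. *Proc. London Math. Soc.* 11, 1961.

E. H. Brown and M. Comenetz. Pontrjagin duality for generalized homology and cohomology theories. *Amer. J. Math.* 98, 1976.

Y. Cai. Achieve the minimum width of neural networks for universal approximation. *ICLR*, 2023.

B. Chu and B. Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

C. Cuchiero, M. Larsson, and J. Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* 2, 2020.

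W. M. Czarnecki et al. Sobolev training for neural networks. *NeurIPS*, 2017.

C. A. Giller. Towards a classical knot theory for surfaces in $\mathbb R^4$. *Illinois J. Math.* 26, 1982.

M. Gromov and Y. Eliashberg. Removal of singularities of smooth mappings. *Math. USSR Izv.* 5, 1971.

M. W. Hirsch. Immersions of manifolds. *Trans. Amer. Math. Soc.* 93, 1959.

M. W. Hirsch. On imbedding differentiable manifolds in Euclidean space. *Ann. of Math.* 73, 1961.

G. Hwang. Minimum width for deep, narrow MLP: A diffeomorphism approach. *NeurIPS*, 2025a.

G. Hwang. Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. *NeurIPS*, 2025b.

N. Kim, C. Min, and S. Park. Minimum width for universal approximation using ReLU networks on compact domain. *ICLR*, 2024.

S. A. Melikhov. Lifting generic maps to embeddings. The double point obstruction. arXiv:1711.03518, 2017.

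J. Milnor and D. Husemoller. *Symmetric Bilinear Forms*. Springer, 1973.

M. Raissi, P. Perdikaris, and G. E. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.

R. B. Sher. Realizing cell-like maps in Euclidean space. *General Topology Appl.* 2, 1972.

A. Szűcs. The Gromov–Eliashberg proof of Haefliger's theorem. *Studia Sci. Math. Hungar.* 17, 1982.

## A From uniform approximation to exact lifts

### A.1 Proof of Lemma 4.1

Let $Z\subset\Delta_f$ be compact and invariant. The odd map $d_f(x,y)=f(x)-f(y)$ is a submersion near $Z$. Lift the rays from the origin of $\mathbb R^m$ orthogonally to its fibers. For small $\rho>0$, this gives an equivariant map $\psi$ from $Z\times D^m$ to the pairs of distinct points, with $d_f(\psi(z,v))=\rho v$.

Take a cube containing all the points involved. By rescaling the domain, the hypothesis provides an embedding $e=(g,h)$ of this cube in $\mathbb R^m\times\mathbb R^r$ with $|g-f|<\rho/4$. The map $\rho^{-1}d_e\circ\psi$ is odd and nowhere zero, and its first block is within $1/2$ of $v$. Interpolating linearly to $(v,0)$ on the shell $3/4\le|v|\le1$ creates no zeros. ∎

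### A.2 Proof of Lemma 4.2

Put $\ell=m+r$ and $X=\mathbb R^n\times S^{n-1}\times[0,\infty)$, with $\tau(x,u,t)=(x,-u,t)$. A point $z=(x,u,t)$ has *endpoints* $z^\pm=x\pm tu$. Let $X_I$ be the compact set where both endpoints lie in $I$. For smooth $F$, define the smooth odd map
$$\delta F(z)=\frac{F(z^+)-F(z^-)}{2t}\quad(t>0),\qquad \delta F(x,u,0)=DF_xu.$$
Then $F$ embeds $I$ exactly when $\delta F$ has no zero on $X_I$.

**Step 1: a formal solution.** Fix a smooth target $f$. For a linear map $A$ we have $\delta(f+A)=\delta f+Au$. By Sard's theorem, after adding a small $A$, both $\delta f$ and $\delta f|_{\partial X}$ are transverse to zero. The zero set is then a manifold with boundary whose interior is $\Delta_f$.

An equivariant collar pushes its intersection with $X_I$ into a compact invariant subset of $\Delta_f$, so this intersection is $r$-separable. Extending, smoothing and antisymmetrizing, we obtain a smooth odd $\alpha:X\to\mathbb R^r$ such that $\Phi=(\delta f,\alpha)$ has no zero on $X_I$.

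We replace the components of $\alpha$, one at a time, by components of the form $\delta h$. Write $\Phi=(\phi,\Xi)$, where $\phi$ is the component to be replaced and $\Xi$ collects the other $\ell-1$.

**Step 2: general position.** Replace $\Xi$ by $\Xi+\delta P$, where $P$ is a small generic polynomial map of degree at most two. Then $\Phi$ remains nonzero on $X_I$, and components of the form $\delta F$ keep that form. We claim that:

- (a) two zeros $z,z'$ of $\Xi$ with $z'\notin\{z,\tau z\}$ have no common endpoint;
- (b) $\Xi|_{t=0}$ is transverse to zero, and at each of its zeros $(x,u)$ its derivative is nonzero on every nonzero vector $(su,\dot u)$ with $s\in\mathbb R$ and $\dot u\perp u$.

The configurations excluded in (a) form manifolds of dimensions $3n$, $3n-1$ and $3n-2$, according to how many of $t,t'$ vanish. At each configuration, the functionals $P\mapsto\delta P(z)$ and $P\mapsto\delta P(z')$ are independent on scalar quadratic polynomials.

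In (b), the data $(x,u,[s:\dot u])$ form a manifold of dimension $3n-2$. The functionals $DP_xu$ and $sD^2P_x(u,u)+DP_x\dot u$ are again independent.

In each case we must avoid $2(\ell-1)>3n$ independent equations, so Sard's theorem proves the claim.

**Step 3: replacing one component.** The set $S=\{z\in X_I:\Xi(z)=0,\ \phi(z)>0\}$ is compact, and the zero set of $\Xi$ in $X_I$ is $S\sqcup\tau S$. It suffices to find $h$ with $\delta h>0$ on $S$. By (a), distinct points of $S$ have no common endpoint.

Let $S_0=S\cap\{t=0\}$. By (a) and (b), the map $(x,u)\mapsto x$ embeds a neighborhood of $S_0$ in the zero manifold of $\Xi|_{t=0}$, and $u$ is nowhere tangent to the image. Locally there are functions that vanish on this image and have positive derivative along $u$. A partition of unity combines them into a function $h_0$ with $\delta h_0>0$ on $S_0$. Hence $\delta h_0>0$ on $S\cap\{t\le t_0\}$ for some $t_0>0$.

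The compact sets $\{z^+:z\in S,\ t\ge t_0\}$ and $\{z^-:z\in S\}$ are disjoint. Choose a smooth $\chi\ge0$ equal to $1$ on the first and to $0$ near the second. Then $\delta\chi\ge0$ on $S$, and $\delta\chi=1/(2t)$ on $S\cap\{t\ge t_0\}$. Thus $h=h_0+C\chi$ works for large $C$.

After $r$ rounds of Steps 2 and 3, we have $\Phi=\delta e$ for an embedding $e$ of $I$. Its first $m$ coordinates differ from the target by an arbitrarily small polynomial map of degree at most two. ∎

### A.3 Proof of Lemma 4.3

Put $M=Z/\tau$. The straight-line homotopy from $(v,0)$ to $\Psi$ proves the following fact.

**(∗)** *If $Z$ is stably $r$-separable, the inclusion of fiberwise one-point compactifications $S^{N\lambda}\to S^{(N+r)\lambda}$ over $M$ is fiberwise null-homotopic. By the Thom isomorphism, the twisted Euler class of $r\lambda$ then vanishes, and so does $w^r$.*

**Case (1).** Odd maps $Z\to S^{r-1}$ are unit sections of $r\lambda$. If $d\le r$, the twisted Euler class is the only obstruction to such a section, so (∗) suffices.

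Suppose $d\le2r-3$. Let $F$ be the space of maps $D^N\to S^{N+r-1}$ equal to $(v,0)$ on the boundary, with the involution $\psi\mapsto-\psi(-\,\cdot\,)$. Normalizing $\Psi$ gives an equivariant map $Z\to F$. Consider also the equivariant map
$$S^{r-1}\to F,\qquad y\mapsto\big(v\mapsto(v,\sqrt{1-|v|^2}\,y)\big).$$
Up to homotopy equivalence, it is the suspension map $S^{r-1}\to\Omega^NS^{N+r-1}$, which is $(2r-3)$-connected by Freudenthal's theorem. Since $Z$ is a free complex of dimension at most $2r-3$, the map $Z\to F$ lifts to $S^{r-1}$ up to equivariant homotopy.

**Case (2).** We may assume that $M$ is connected. If $\partial M\ne\emptyset$, then $M$ deformation retracts to a $3$-complex, and the argument of case (1) applies. So let $M$ be closed, and let $M_0$ be the complement of an open ball. The same argument gives a unit section $s$ of $3\lambda$ over $M_0$.

Since $TM$ is stably $-q\lambda$, the manifold $M$ is orientable, $w_2(M)=w^2$, and $p_1(M)$ vanishes rationally. Hence $M$ and $Z$ have signature zero. Let $\mathbb Z^w$ denote the integers twisted by $\lambda$. The lattice
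$$L=H^2(M;\mathbb Z^w)/\text{torsion}$$
is unimodular by Poincaré duality. Its signature is $\operatorname{sign}Z-\operatorname{sign}M=0$.

The plane bundle $s^\perp$ has an Euler class $\epsilon\in H^2(M_0;\mathbb Z^w)=H^2(M;\mathbb Z^w)$. Modulo two it equals $w_2(3\lambda)=w_2(M)$, so $\epsilon$ is a characteristic vector of $L$. Viewing $s$ as an odd map to $S^2$, the pullback of $\epsilon$ to the double cover is $2s^*u$, where $u$ generates $H^2(S^2)$.

As $M_0$ has the homotopy type of a $3$-complex, we can alter $s$ by any difference class $y\in H^2(M_0;\mathbb Z^w)$. This changes $\epsilon$ by $\pm2y$ in $L$, so every characteristic vector occurs. A unimodular lattice of signature zero is a sum of hyperbolic planes or of copies of $\langle1\rangle\oplus\langle-1\rangle$ (Milnor & Husemoller, 1973, Chapter II). It therefore has a characteristic vector of square zero. Choose $s$ with $\epsilon^2=0$.

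The double cover of $M_0$ has two boundary $3$-spheres. The Hopf invariants of $s$ on them are equal, because $\tau$ preserves orientation and the antipodal map of $S^2$ preserves Hopf invariants. Extending $s$ to a map $Z\to\mathbb{CP}^2$ shows that their sum is $\pm\langle(s^*u)^2,[Z]\rangle=0$. Both vanish, so $s$ extends over $M$. ∎

## B Constructing targets

### B.1 Proof of Lemma 4.4

We use two classical results.

**(H)** On an $m$-manifold without closed components, every trivialization of the tangent bundle is homotopic to the derivative of an immersion in $\mathbb R^m$ (Hirsch, 1959; 1961). We also need the relative form. Let $C_0\subset C$ be compact subsets of an $m$-manifold $W$, with $C$ nowhere dense. Let $G_0$ be an immersion of a neighborhood of $C_0$ in $\mathbb R^m$, and let $A$ be a trivialization of $TW|_C$ extending $DG_0|_{C_0}$. Then there is an immersion $G$ of a neighborhood of $C$, equal to $G_0$ near $C_0$, with $DG|_C$ homotopic to $A$ relative to $C_0$.

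The relative form follows from Hirsch's extension theorem over simplices of dimension less than $m$. Indeed, $C$ misses an interior point of each top simplex of a fine triangulation, so it can be pushed toward the $(m-1)$-skeleton away from a neighborhood of $C_0$.

**(S)** A surjection $\Gamma\to Q$ of finite-dimensional compact metric spaces with contractible fibers is a shape equivalence (Sher, 1972). It therefore induces a bijection $[Q,BO(m)]\to[\Gamma,BO(m)]$.

**Step 1: an abstract model.** Choose a subcomplex $K$ of a smooth triangulation of $M=Z/\tau$ that lies in the interior, is a deformation retract of $M$, and has dimension at most $n-1$. This is possible because either $d<n$, or $d=n$ and $M$ has no closed component. Let $\widetilde K\subset Z$ be its preimage. Put
$$U=\operatorname{int}Z\times\mathbb R^q,\qquad \widetilde V=U\times\mathbb R^q,\qquad \tau(z,a,b)=(\tau z,b,a),$$
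and let $\pi:\widetilde V\to V=\widetilde V/\tau$ be the quotient map. We have $\dim U=n$ and $\dim V=m$, and we place $\widetilde K$ at $a=b=0$.

The bundle $TV|_K=TM\oplus\mathbb R^q\oplus q\lambda$ is stably trivial and has rank greater than $\dim K$. Hence $TV$ has a trivialization $\theta$. Applied to the last $q$ coordinate vectors, $\pi^*\theta$ gives a map from $U$ to the Stiefel manifold of $q$-frames in $\mathbb R^m$. That manifold is $(n-1)$-connected, so the map is null-homotopic. Thus $\pi^*\theta$ is homotopic to $\theta_U\oplus\mathrm{id}$ for a trivialization $\theta_U$ of $TU$.

By (H), there is an immersion $\iota:U\to\mathbb R^n$ such that $J=\iota\times\mathrm{id}:\widetilde V\to\mathbb R^m$ satisfies $DJ\simeq\pi^*\theta$. Put $P=\iota(\widetilde K)\subset\mathbb R^n\subset\mathbb R^m$. We will construct a local diffeomorphism $G$ from a neighborhood of $P$ in $\mathbb R^m$ to $\mathbb R^m$ such that
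$$G\circ J\circ\tau=G\circ J\quad\text{near }\widetilde K. \tag{B.1}$$

**Step 2: the constraints form a forest.** Consider the graph with vertex set $P$ and edge set $K$, in which $\pi(z)$ joins $\iota(z)$ to $\iota(\tau z)$. A cycle with $t\ge1$ edges consists of points $z_1,\dots,z_t\in\widetilde K$ in distinct orbits satisfying $\iota(\tau z_i)=\iota(z_{i+1})$ cyclically. These are $tn$ independent conditions on at most $t(n-1)$ parameters. A path with $n+1$ edges imposes $n^2$ conditions on at most $n^2-1$ parameters.

By multijet transversality, a small perturbation of $\iota$ excludes both. Vertex degrees are bounded, since $\iota$ is locally injective and $\widetilde K$ is compact. So the components of the graph are trees of bounded size. Let $Q$ be the set of these trees, topologized as a quotient of $P$.

Each edge $\pi(z)$ defines a diffeomorphism germ $J\tau J^{-1}$ from $\iota(z)$ to $\iota(\tau z)$. Along a tree, these germs identify small disjoint neighborhoods $O_v\subset\mathbb R^m$ of its vertices with a single ball. By compactness of $\widetilde K$, we can choose the ball so small that each edge with an endpoint in $\bigcup O_v$ is one of these identifications. Thus every nearby tree is a subtree of a displaced copy of the given tree. This has three consequences.

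- $Q$ is compact and metrizable, and the set $Q_t$ of trees with at least $t$ edges is closed.
- The tangent spaces of $\mathbb R^m$ at the vertices, identified along edges, form a rank $m$ vector bundle $\xi$ over $Q$.
- Let $W_t$ be the set of $t$-edge subtrees of the larger graph whose edges are all the points of $V$. It is an $m$-dimensional submanifold of the space of $t$-element subsets of $V$, with any vertex or edge as a local coordinate. It contains $Q_t\setminus Q_{t+1}$ as a nowhere dense subset, over which $\xi=TW_t$.

The last point and the countable sum theorem show that $Q$ is finite-dimensional.

**Step 3: $\xi$ is trivial.** Let $\Gamma$ be the double mapping cylinder of $P\leftarrow\widetilde K\to K$. The fibers of the natural map $\Gamma\to Q$ are the geometric trees. We trivialize the pullback of $\xi$ by the standard frame over $P$, by $\theta$ over $K$, and by the homotopy $DJ\simeq\pi^*\theta$ over the cylinder. By (S), $\xi$ has a trivialization $A$.

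**Step 4: solving the constraints.** We use descending induction on $t$, starting where $Q_t$ is empty. Suppose that $G$ is defined near the vertices of the trees in $Q_{t+1}$, satisfies (B.1) near their edges, and has $DG=A$ over $Q_{t+1}$. By Step 2, $G$ is defined and satisfies (B.1) for all trees in a closed neighborhood $N$ of $Q_{t+1}$. Shrinking $N$ and changing $A$ slightly, we may assume $DG=A$ over $N$.

Apply (H) in $W_t$ to $C=Q_t\setminus\operatorname{int}N$ and $C_0=C\cap N$. Read in the vertex coordinates, the resulting immersion gives germs of $G$ that satisfy (B.1) along every tree in $C$. They agree with the old germs over $C_0$.

Together, the old and new germs form a section of the sheaf of local diffeomorphisms over the compact set of vertices of $Q_t$. Such a section is represented by a map on a neighborhood. Extending the homotopy of $A$ from $Q_t$ to $Q$ completes the induction step. Since $Q_1=Q$, we obtain (B.1).

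**Step 5: the target.** Let $f:\mathbb R^n\to\mathbb R^m$ be smooth and agree with $G$ near $P$. For $z\in\widetilde K$, the points $\iota(z)$ and $\iota(\tau z)$ are distinct and have the same image. By (B.1), the images of $Df$ at these points are the images under the isomorphism $D(GJ)_z$ of
$$T_zZ\oplus\mathbb R^q\oplus0\qquad\text{and}\qquad T_zZ\oplus0\oplus\mathbb R^q.$$
They span $\mathbb R^m$. Hence $z\mapsto(\iota(z),\iota(\tau z))$ maps $\widetilde K$ equivariantly to $\Delta_f$. Composing with the equivariant retraction $Z\to\widetilde K$ finishes the proof. ∎

### B.2 Proof of Lemma 4.6

Embed the annulus $(\mathbb R/2\pi\mathbb Z)\times[-3,3]$ in the open square, and the open solid torus $(\mathbb R/2\pi\mathbb Z)\times\mathbb C$ in $\mathbb R^3$. Let $f$ be a smooth map given on the annulus by
$$f(\theta,s)=\big(3\theta,\ e^{i\theta}(s+i\sin3\theta)\big).$$
Each meridian plane meets the image in three segments with distinct directions. The pairs
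$$\big((\theta,-\sqrt3\sin3\theta),\ (\theta+2\pi/3,\sqrt3\sin3\theta)\big)$$
form a connected circle $C\subset\Delta_f$.

The points $x_k=(2\pi k/3,0)$, $k\in\mathbb Z/3$, have the same image, and every pair $(x_k,x_{k+1})$ lies on $C$. In torus coordinates $(\varphi,\zeta)$, the three sheets there have equations
$$\operatorname{Im}\big(e^{-i(\varphi+2\pi k)/3}\zeta\big)-\sin\varphi=0.$$
Their differentials at the origin are independent, so this triple point is transverse.

Let $N$ be a thin closed tube around $C$ in the space of pairs. The map $d_f$ pulls the generator of $H^3(\mathbb R^3,\mathbb R^3\setminus0)$ back to a generator $u$ of $H^3(N,\partial N)\cong\mathbb Z$.

Suppose that $(g,h):I\to\mathbb R^3\times\mathbb R$ is an embedding with $g$ uniformly close enough to $f$. Then $d_g$ also pulls the generator back to $u$. Its zero set in $N$ splits into two disjoint compact sets, on which $d_h>0$ and $d_h<0$ respectively. By excision, $u$ splits into classes supported on these sets. They equal $bu$ and $(1-b)u$ for some integer $b$.

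On a small ball of triples $(y_0,y_1,y_2)$ around $(x_0,x_1,x_2)$, the map
$$\big(g(y_0)-g(y_1),\ g(y_1)-g(y_2)\big)$$
has degree one, if we orient the ball by the same map for $f$. Its zeros split into six compact sets according to the order of the heights $h(y_k)$.

The local degree of the set where $h(y_0)>h(y_1)>h(y_2)$ is the cup product of the pullbacks of $bu$ under $(y_0,y_1)$ and $(y_1,y_2)$. It equals $b^2$, since the two pullbacks of $u$ have product one. Permuting the indices changes the displayed map by a linear isomorphism, which is the same for $f$ and $g$. Hence each of the three cyclic orders contributes $b^2$, and each reversed order contributes $(1-b)^2$. This gives
$$1=3b^2+3(1-b)^2,$$
which is impossible. ∎

## C Proof of Lemma 4.5

If $d=4$ and $4\mid q$, take $Z=S^3\times[0,1]$ with the antipodal involution. Both $T\mathbb{RP}^3$ and $4\lambda$ are trivial and $w^3\neq0$, so (∗) applies. From now on, assume that $q$ is odd if $d=4$. Put
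$$r=\lfloor d/2\rfloor+1,\qquad j=d-r\ge1,\qquad c=q+r,\qquad n=d+q=j+c.$$
Thus $d=2j+1$ or $d=2j+2$.

We use spectra with an action of the group $C_2$ of order two, in the Borel sense. Let $S^{s\lambda}$ be the one-point compactification of $\mathbb R^s$ with the sign action, and put
$$h_s(E)=\pi_n\big((E\wedge S^{s\lambda})_{hC_2}\big).$$
The inclusion $S^{q\lambda}\subset S^{c\lambda}$ induces a natural map $a:h_q(E)\to h_c(E)$.

### C.1 Reduction to a suspension spectrum

It suffices to find a connected pointed $C_2$-space $Y$ and a class $x\in h_q(\Sigma^\infty Y)$ with $ax\ne0$.

Indeed, by the Pontryagin–Thom construction, $x$ is represented by a closed $d$-manifold $M$ with a map to the Borel construction $Y_{hC_2}$ and with stable normal bundle $q\lambda$. Since $Y$ is connected, we may assume that one ball in each component of $M$ maps into the basepoint section $BC_2$. Let $M_0$ be the complement of the open balls. Its double cover $Z$ lies in $\mathcal Z(d,q)$ and has no closed component.

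The class $x$ comes from the relative Thom space of $q\lambda$ over $(M_0,\partial M_0)$. If $Z$ were stably $r$-separable, we could smash the null-homotopy in (∗) fiberwise with $q\lambda$ and a stable inverse of $N\lambda$. The map from this Thom space to that of $c\lambda$ would then be stably null, giving $ax=0$.

### C.2 A nonzero class with spectrum coefficients

Let $\mathbb I$ be the Brown–Comenetz dual of the sphere spectrum (Brown & Comenetz, 1976). It satisfies $\pi_{-i}\mathbb I=\operatorname{Hom}(\pi_i^s,\mathbb Q/\mathbb Z)$, compatibly with multiplication by stable stems. In particular:

- $\pi_i\mathbb I=0$ for $i>0$;
- $\pi_0\mathbb I=\mathbb Q/\mathbb Z$ and $\pi_{-1}\mathbb I=\mathbb Z/2$;
- multiplication by the Hopf map $\eta$ sends the generator of $\pi_{-1}\mathbb I$ to $\tfrac12$.

Give $\mathbb I$ the trivial action and put $E=\Sigma^nS^{-c\lambda}\wedge\mathbb I$. Its underlying spectrum is $\Sigma^j\mathbb I$. Let $E_1$ and $E_2$ be its connective covers with homotopy in degrees at least $j$ and at least $j-1$, respectively. Then $E_1=\Sigma^jH(\mathbb Q/\mathbb Z)$, with $C_2$ acting by $\pm1$. The inclusion $\mathbb Z/2\subset\mathbb Q/\mathbb Z$ gives equivariant maps
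$$E_0=\Sigma^jH(\mathbb Z/2)\to E_1\to E_2\to E.$$

On $E_0$, the map $a$ is the isomorphism
$$H_c(\mathbb{RP}^\infty,\mathbb{RP}^{q-1};\mathbb Z/2)\to H_c(\mathbb{RP}^\infty,\mathbb{RP}^{c-1};\mathbb Z/2)=\mathbb Z/2.$$
Let $x_0$ generate its source. The class $ax_0$ lies on the bottom cell, so it maps to $\tfrac12$ under
$$h_c(E_0)\to h_c(E)=\pi_0(\mathbb I\wedge BC_{2+})\to\pi_0\mathbb I.$$
Hence the images $x_i\in h_q(E_i)$, $i=1,2$, satisfy $ax_i\ne0$ and $2x_i=0$.

Put $Y_i=\Omega^\infty E_i$, and let $R_i$ be the fiber of the counit $\Sigma^\infty Y_i\to E_i$. The class $x_i$ lifts to $h_q(\Sigma^\infty Y_i)$ exactly when its boundary
$$o_i\in\pi_{n-1}\big((R_i\wedge S^{q\lambda})_{hC_2}\big)$$
vanishes, and any lift $x$ has $ax\ne0$. We show that either $o_1=0$, or $j\ge3$ and $o_2=0$. In both cases the relevant $Y_i$ is connected, so Section C.1 applies.

### C.3 The first obstruction

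We first find the lowest homotopy group of $R_1$. Write $K_i=K(\mathbb Z,i)$ and $b=j+1$, and let $R'$ be the fiber of $\Sigma^\infty K_b\to\Sigma^bH\mathbb Z$.

The map $\Sigma K_i\to K_{i+1}$ has homotopy fiber $K_i*K_i\simeq\Sigma K_i\wedge K_i$, which maps to $\Sigma K_i$ by the Hopf construction. Applying this for $i=b,b+1,\dots$ and using the Blakers–Massey theorem, we filter $R'$ by spectra whose lowest homotopy groups are $\mathbb Z$, in degrees $2b,2b+1,\dots$. Hence $R'$ is $(2b-1)$-connected, and the Hopf construction gives a surjection
$$\mathbb Z=\pi^s_{2b}(K_b\wedge K_b)\to\pi^s_{2b}(K_b)=\pi_{2b}R'.$$
By the rational homology of $K_b$, this group is infinite exactly when $b$ is even.

The Bockstein maps $Y_1\to K_b$ and $E_1\to\Sigma^bH\mathbb Z$ are mod $p$ homology equivalences for all primes $p$, and their sources are rationally acyclic. So $R_1$ and $\Sigma^\infty Y_1\wedge Y_1$ are obtained from $R'$ and $\Sigma^\infty K_b\wedge K_b$ by smashing with the desuspended Moore spectrum of $\mathbb Q/\mathbb Z$.

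It follows that $R_1$ is $2j$-connected, and that $\pi_{2j+1}R_1=0$ for even $j$. For odd $j$, the Hopf construction is an isomorphism
$$\mathbb Q/\mathbb Z\cong\operatorname{Tor}(\mathbb Q/\mathbb Z,\mathbb Q/\mathbb Z)=\pi^s_{2j+1}(Y_1\wedge Y_1)\xrightarrow{\ \cong\ }\pi_{2j+1}R_1. \tag{C.1}$$
The group $C_2$ acts trivially on (C.1), since it acts by the same sign on both arguments of Tor.

If $d=2j+1$, then $n-1=2j+q$, and $o_1=0$ by connectivity. If $d=2j+2$, then $o_1$ lies in the coinvariants of $\pi_{2j+1}R_1$ under multiplication by $(-1)^q$. Since $\mathbb Q/\mathbb Z$ is divisible, this group vanishes unless $j$ is odd and $q$ is even.

### C.4 Killing the remaining obstruction

Let $d=2j+2$ with $j$ odd and $q$ even. Our assumption on $d=4$ gives $j\ge3$. Since $2o_1=0$, the class $o_1$ corresponds to $0$ or $\tfrac12$ in (C.1).

We have $\pi_{2j+1}R_2=\pi^s_{2j+1}Y_2$, because $E_2$ has no homotopy above degree $j$. The Hopf construction is natural for the loop map $Y_1\to Y_2$. To prove $o_2=0$, it therefore suffices to show that $\tfrac12$ dies in $\pi^s_{2j+1}(Y_1\wedge Y_2)$.

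For $i=1,2$, the spectrum $R_1\wedge Y_i$ has no homotopy below degree $3j$, and $3j>2j+1$. Also, $Y_i$ is rationally acyclic. We obtain natural isomorphisms
$$\pi^s_{2j+1}(Y_1\wedge Y_i)\cong\pi_{2j+1}(E_1\wedge Y_i)=\widetilde H_{j+1}(Y_i;\mathbb Q/\mathbb Z)\cong\widetilde H_j(Y_i;\mathbb Z).$$
The map in question is thus the Hurewicz map
$$\mathbb Q/\mathbb Z=H_j(Y_1)=\pi_jY_2\to H_j(Y_2).$$
Since $j-1\ge2$, the element $\tfrac12\in\pi_jY_2$ is a composite $S^j\xrightarrow{\eta}S^{j-1}\to Y_2$. Its Hurewicz image is zero, so $o_2=0$. ∎

## D Proofs of the main results

### D.1 Proofs of Theorems 3.1 and 3.2

For $m>2n$, all the widths equal $m$ by (2.1). For $m=2n$, a nonempty space is not stably $0$-separable, so Lemma 4.1 applied to one transverse double pair gives $\Omega_0\ge2n+1$. All the widths then equal $2n+1=m+\gamma(0,n)$. For $(n,m)=(2,3)$, they equal $5$ by Lemma 4.6 and (2.1).

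Now let $n\le m<2n$ and $(n,m)\ne(2,3)$. Call $r$ *adequate* if every member of $\mathcal Z(d,q)$ without closed components is stably $r$-separable. An adequate $r$ satisfies the following bounds.

- If $d=1$, then $r\ge1$.
- If $d=2$, then $r\ge2$. Apply (∗) to the interval bundle of $\lambda^{\otimes q}$ over $\mathbb{RP}^1$, on which $w\neq0$.
- If $d=4$ and $q\equiv2\pmod4$, then $r\ge3$. Use the product of an interval with the $3$-manifold from Lemma 4.5.
- In every other case, Lemma 4.5 gives $r\ge\lfloor d/2\rfloor+2$, so $d\le2r-3$.

We draw two conclusions for adequate $r$.

- **(i)** By Lemma 4.3, every stably $r$-separable member of $\mathcal Z(d,q)$ is $r$-separable.
- **(ii)** The inequality $2(m+r)\ge3(n+1)$ is equivalent to $2r+q\ge d+3$. It holds unless $(n,m,r)$ is $(1,1,1)$ or $(2,2,2)$.

Take $r=\Omega_0-m$, which is adequate by Lemmas 4.1 and 4.4. In the two exceptional cases of (ii), we have $\Omega_0=n+m$, so $\Omega_\infty=\Omega_0$ by (2.1). Otherwise, Lemma 4.1 and (i) show that every compact invariant subset of every $\Delta_f$ is $r$-separable. Lemma 4.2 gives $\Omega_\infty\le m+r=\Omega_0$. With Proposition 2.2, this proves Theorem 3.1.

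If $m>n$, Lemma 4.4 applies to every member of $\mathcal Z(d,q)$. Lemma 4.1 and (i) then give $\gamma(d,q)\le\Omega_0-m$. Conversely, $\gamma(d,q)$ is adequate, so (ii) and Lemma 4.2 give $\Omega_\infty\le m+\gamma(d,q)$. This proves Theorem 3.2. ∎

### D.2 Proof of Corollary 3.3

Let $a_d$ be the finite order of $\lambda-1$ in $\widetilde{KO}(\mathbb{RP}^d)$. On a $d$-manifold, $\lambda$ is pulled back from $\mathbb{RP}^d$. Hence $\mathcal Z(d,q)$ depends only on $q$ modulo $a_d$, which gives periodicity.

By Theorem 3.2 and (2.1), the width is $2n+1$ exactly when some $Z\in\mathcal Z(d,q)$ is not $d$-separable. This means that the twisted Euler class of $d\lambda$ is nonzero on a closed component of $Z/\tau$. That class has order at most two and lies in $\mathbb Z$ or $\mathbb Z/2$, so it is nonzero exactly when $w^d\ne0$.

By the Pontryagin–Thom construction, such a manifold exists exactly when some stable map $S^n\to\mathbb{RP}^n/\mathbb{RP}^{n-d-1}$ has odd degree on the top cell. This forces $n$ to be odd. The covering $S^n\to\mathbb{RP}^n$ then has degree two, so we can adjust the degree to one. By Atiyah (1961) and Adams (1962), a stable map of degree one exists if and only if $a_d\mid n+1$, and this holds if and only if $S^n$ has $d$ independent vector fields. ∎

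### D.3 Proof of Theorem 3.4

Let $m+r$ be the stated maximum. Then $2(m+r)\ge3n+3>2n+m+3$, so $d\le2r-3$. Apply Lemmas 4.1, 4.3(1) and 4.2 in turn. ∎

## E Proof of Proposition 2.2

Networks of width less than $\max\{n,m\}$ are not dense: each is affine, is constant along some direction, or has its image in a hyperplane. For $n=m=\ell=1$, both networks and projected embeddings are monotone. It remains to show that the two classes have the same $C^k$ closure when $\ell\ge\max\{n,m,2\}$.

Given a network, pad its layers to dimension $\ell$. Perturb its affine maps to invertible ones, mollify each activation, and add $\varepsilon t$ to it. The resulting maps are projected embeddings, and they converge to the network in $C^k(I)$. This is the regularization used by Hwang (2025b) and Anonymous (2026).

For the converse we use a standard controllability argument (cf. Cuchiero et al., 2020). Let $\mathfrak g$ be the set of smooth vector fields on $\mathbb R^\ell$ whose local flows are $C^\infty$ limits of width-$\ell$ networks on compact sets. It is closed, is invariant under affine conjugation, and contains the affine fields. By the product formulas for sums and commutators of flows, it is a Lie algebra.

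Choose $\sigma\in\Sigma$ and a point $t_0$ near which $\sigma$ is smooth, with $\sigma'(t_0)\sigma''(t_0)\ne0$. For $\varepsilon$ of either sign,
$$\frac{\sigma(t_0+\varepsilon t)-\sigma(t_0)}{\varepsilon\sigma'(t_0)}=t+\kappa\varepsilon t^2+O(\varepsilon^2),\qquad\kappa\ne0,$$
with all derivatives on compact sets. Use the parameter $\varepsilon$ in the first neuron and $\varepsilon^2$ in the others. Euler's scheme then gives $x_1^2\partial_1\in\mathfrak g$.

If $x_1^i\partial_1\in\mathfrak g$, conjugation and closedness give $L(x)^iv\in\mathfrak g$ for every linear form $L$ and vector $v$. These fields span all homogeneous fields of degree $i$. For $i\ge2$,
$$x_1^{i+1}\partial_1=[x_1^i\partial_2,\ x_1x_2\partial_1]+\tfrac{i}{i-1}\,[x_1^2\partial_1,\ x_1^{i-1}x_2\partial_2].$$
By induction, $\mathfrak g$ contains all polynomial fields, and hence all smooth fields.

Finally, an embedding $e:I\to\mathbb R^\ell$ is isotopic to an affine one through $e(0)+(e(tx)-e(0))/t$. By isotopy extension, $e$ is an affine map followed by the flow of a compactly supported time-dependent field. That flow is a $C^\infty$ limit of compositions of autonomous flows. Thus $e$ and its projection are $C^\infty$ limits of width-$\ell$ networks. ∎
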